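# THE BIAS OF AVERAGE COST Q-LEARNING AS A FUNCTION OF THE STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the RVI and SSP Q-learning algorithms of Abounadi, Bertsekas, and Borkar learn when the stepsize of the Q-factors is held at a constant $\gamma$. In the synchronous mode each algorithm produces a deterministic underestimate of the optimal average cost, so every problem has two bias curves. We determine which pairs of curves can occur. Each bias is nondecreasing on the whole range $0<\gamma<1$, and strictly increasing once it is positive. Conversely, any two continuous, nonnegative, nondecreasing functions on a compact subinterval can be approximated uniformly by the two bias curves of a single problem. In particular, neither algorithm dominates the other. We also show that RVI Q-learning can be unbiased only if some policy is optimal regardless of the unknown probabilities, while SSP Q-learning has no such restriction. The comparison of stepsizes rests on random thinning of the samples.

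**Key words.** Q-learning, average cost control, constant stepsize, maximization bias, stochastic comparison, iterated random maps

**AMS subject classifications.** 93E20, 62L20, 90C40

## 1. Introduction.

Abounadi, Bertsekas, and Borkar [1] introduced two Q-learning algorithms for average cost control, one based on relative value iteration (RVI) and the other on a stochastic shortest path (SSP) formulation. Each carries a scalar estimate of the optimal cost $\beta$. With diminishing stepsizes both estimates converge to $\beta$, so their limits do not distinguish the algorithms. With a constant stepsize $\gamma$ for the Q-factors, we shall see that the algorithms produce two numbers $\beta_R(\gamma)$ and $\beta_S(\gamma)$. Does a smaller stepsize always bring these closer to $\beta$? Is one always closer than the other? More generally, which pairs of curves $\beta_R(\cdot),\beta_S(\cdot)$ are possible?

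Later work on these algorithms has mostly concerned diminishing stepsizes. Wan, Yu, and Sutton [14] extend the convergence of RVI Q-learning to weakly communicating problems. Kar et al. [8] give rates for it, and Haque and Borkar [7] give concentration bounds for SSP Q-learning. Borkar and Meyn [2] bound the error of general stochastic approximation with small constant stepsizes. That optimizing over noisy Q-factors causes an optimistic bias is well known; see Thrun and Schwartz [12] and van Hasselt [13]. The most precise results we know of on this bias concern discounted problems. Zhang, Huo, Chen, and Xie [15] show that ties between optimal actions can make it of order $\sqrt\gamma$, and Zhang and Xie [16], [17] find its leading order under Markovian sampling. These results describe the limit $\gamma\to0$ and do not compare two given stepsizes.

The closest monotonicity theorem is that of Mak, Morton, and Wood [9], by which the bias of a sample average approximation decreases with the sample size. Its proof uses the symmetry of the estimator in the samples, which Q-learning lacks. Convexity in the stepsize is used in [6] to compare tail indices of stochastic gradient descent.

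We prove that both biases are monotone in $\gamma$ for every problem, and strictly so unless they vanish (Theorems 4.2 and 4.4). We then prove that, up to uniform approximation, there is no other restriction on the pair of curves (Theorem 5.2). This converse is in the spirit of the theorem of Greenbaum, Pták, and Strakoš [5] on GMRES.

Section 2 states the algorithms, and section 3 constructs their limits. Section 4 proves monotonicity and draws some consequences, including one for diminishing stepsizes. Section 5 proves the converse. Section 6 lists open questions, and an appendix recalls the standard facts we use.

## 2. Average cost Q-learning with a constant stepsize.

**2.1. Preliminaries.** The state space $S$ has $d$ elements, and state $i$ has a nonempty set of at most $r$ actions. For each state-action pair $z=(i,a)$, a simulator returns a cost $c_z$ and a next state $\xi_z$. The law of $(c_z,\xi_z)$ has finite support, and $|c_z|\le\bar c$. This includes the model of [1], where $c_z=g(i,a,\xi_z)$. Put $g(z)=Ec_z$ and $p(z,j)=P(\xi_z=j)$.

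A *sample* $\omega=((c_z,\xi_z))_z$ consists of one independent draw for each pair. We consider only samples of positive probability. The algorithms use independent samples $\omega^n$, $n\ge0$, and we extend this sequence to all integers $n$. As in [1], we assume the following throughout.

**ASSUMPTION 2.1.** *There is a state $s$ that is reached with probability one from every state under every stationary policy.*

A stationary policy $v$ then has a unique invariant distribution $\pi_v$ and an average cost $\beta^v=\sum_i\pi_v(i)g(i,v(i))$. The optimal cost is $\beta=\min_v\beta^v$. For a vector $Q$ indexed by pairs, let

$$V_Q(i)=\min_aQ(i,a),\qquad G_Q(i,a)=Q(i,a)-V_Q(i)\ge0.$$

We write $e$ for the vector of ones and $\|Q\|_s=\max Q-\min Q$ for the span seminorm. Inequalities between vectors are componentwise. Fix $\gamma\in(0,1)$.

**2.2. RVI Q-learning.** Let $(T_\omega Q)(z)=c_z+V_Q(\xi_z)$. The algorithm is

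$$Q^{n+1}=Q^n+\gamma\big(T_{\omega^n}Q^n-f(Q^n)e-Q^n\big),\tag{2.1}$$

where the offset $f$ is Lipschitz and satisfies $f(Q+ce)=f(Q)+c$ for $c\in\mathbb R$. Its estimate of $\beta$ is the time average of $f(Q^n)$.

**2.3. SSP Q-learning.** Let $(T_{\omega,\lambda}Q)(z)=c_z-\lambda+V_Q(\xi_z)I\{\xi_z\ne s\}$. The algorithm is

$$Q^{n+1}=Q^n+\gamma\big(T_{\omega^n,\lambda^n}Q^n-Q^n\big),\qquad \lambda^{n+1}=\Gamma\big(\lambda^n+b(n)V_{Q^n}(s)\big).\tag{2.2}$$

Here $\Gamma$ is the projection onto $[-K,K]$, with $K>\bar c$ and $\lambda^0\in[-K,K]$. The $b(n)$ are positive and nonincreasing, with $\sum b(n)=\infty$ and $\sum b(n)^2<\infty$. Initial values are deterministic in both algorithms.

## 3. The limits of the two algorithms.

**3.1. Steady state analysis.** We treat two cases together.

- In *case R*, $F_\omega Q=(1-\gamma)Q+\gamma T_\omega Q$, and $|\cdot|$ denotes $\|\cdot\|_s$.
- In *case S*, $\lambda\in\mathbb R$ is fixed, $F_\omega Q=(1-\gamma)Q+\gamma T_{\omega,\lambda}Q$, and $|\cdot|$ denotes $\|\cdot\|_\infty$.

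In either case $F_\omega$ is monotone, concave in each component, and nonexpansive for $|\cdot|$. Let $F_{m,n}=F_{\omega^{n-1}}\circ\cdots\circ F_{\omega^m}$.

**LEMMA 3.1.** *There is a sample $\omega^\circ$ such that the $d$-fold iterate of $F_{\omega^\circ}$ is a contraction for $|\cdot|$ with modulus $1-\kappa^d$, where $\kappa=\min(\gamma,1-\gamma)$.*

*Proof.* Let $S_0=\{s\}$. Obtain $S_k$ by adding to $S_{k-1}$ all states at which every action leads to $S_{k-1}$ with positive probability. If these sets stopped growing before exhausting $S$, some policy would remain in the complement forever. Thus $S_{d-1}=S$ by Assumption 2.1.

Give level $k$ to the pairs at states in $S_k\setminus S_{k-1}$, and level $d$ to the pairs at $s$. By independence, there is a sample $\omega^\circ$ in which each pair leads either to $s$ or to a state whose pairs have lower level.

Apply $F_{\omega^\circ}$ repeatedly to $Q$ and $Q'$, and let $\Delta^k$ be the difference after $k$ steps. In case R put $m=\min\Delta^0$, $M=\max\Delta^0$, and $\delta=V_Q(s)-V_{Q'}(s)$. In case S put $M=-m=\|\Delta^0\|_\infty$ and $\delta=0$. Then $m\le\delta\le M$, and $me\le\Delta^k\le Me$ for all $k$.

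Let $u^k=Me-\Delta^k\ge0$. If $z$ leads to $s$, then $u^k(z)\ge\gamma(1-\gamma)^{k-1}(M-\delta)$ for $k\ge1$. Otherwise $u^k(z)\ge\gamma\min_au^{k-1}(\xi_z,a)$. By induction, $u^k(z)\ge\kappa^k(M-\delta)$ whenever $z$ has level at most $k$. Together with the symmetric argument, this gives

$$m+\kappa^d(\delta-m)\le\Delta^d(z)\le M-\kappa^d(M-\delta)$$

for all $z$, which proves the claim in both cases. □

The next lemma uses the standard method of backward iteration [4]. In case R, the vectors in it are understood modulo multiples of $e$.

**LEMMA 3.2.** *As $m\to-\infty$, $F_{m,n}Q$ converges a.s., uniformly on $|\cdot|$-bounded sets, to a limit $\bar Q^n$ that does not depend on $Q$. The sequence $(\bar Q^n,\omega^n)$ is stationary and ergodic, $\bar Q^{n+1}=F_{\omega^n}\bar Q^n$, and $E|\bar Q^n|^2<\infty$. Moreover,*

$$|F_{m,n}Q-\bar Q^n|\le L_{m,n}|Q-\bar Q^m|,\qquad (EL_{m,n}^2)^{1/2}\le C\rho^{n-m},\tag{3.1}$$

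*where $\rho<1$ and $L_{m,n}\le1$ depends only on $\omega^m,\dots,\omega^{n-1}$.*

*If $\varphi$ is Lipschitz for $|\cdot|$, then $E\varphi(\bar Q^0)$ is jointly continuous in $\gamma$, $\lambda$, and the probabilities assigned to a fixed finite set of samples, as long as $\omega^\circ$ keeps positive probability.*

*Proof.* Divide $[m,n)$ into consecutive blocks of length $d$. Let $L_{m,n}=(1-\kappa^d)^N$, where $N$ counts the complete blocks in which every sample is $\omega^\circ$. This is a Lipschitz constant for $F_{m,n}$, and independence of the blocks gives the moment bound. Since

$$|F_{m-1,n}0-F_{m,n}0|\le L_{m,n}\max_\omega|F_\omega0|,$$

the vectors $F_{m,n}0$ converge a.s. and in $L^2$ at a geometric rate. The limit is a fixed function of $(\omega^{n-1},\omega^{n-2},\dots)$, and the assertions through (3.1) follow.

The constants are locally uniform in the parameters. Hence $E\varphi(\bar Q^0)$ is a locally uniform limit of the continuous functions $E\varphi(F_{0,n}0)$. □

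We call $\bar Q=\bar Q^0$ the *steady state*.

**3.2. Convergence.**

**THEOREM 3.3.** *There is a number $\beta_R(\gamma)$, independent of $f$ and $Q^0$, such that the iterates (2.1) satisfy $n^{-1}\sum_{k<n}f(Q^k)\to\beta_R(\gamma)$ a.s. In case R,*

$$E[T_{\omega^0}\bar Q-\bar Q]=\beta_R(\gamma)e,\qquad EF_{0,n}Q^0=n\gamma\beta_R(\gamma)e+O(1).\tag{3.2}$$

*Proof.* Let $X^n=F_{0,n}Q^0$ and $y=E[T_{\omega^0}\bar Q-\bar Q]$. The increments of $X^n$ are $\gamma(T_{\omega^n}X^n-X^n)$, and $Q\mapsto T_\omega Q-Q$ is Lipschitz from the span seminorm to the max-norm. By (3.1) and the ergodic theorem, $X^n/n\to\gamma y$ a.s. and $EX^n=n\gamma y+O(1)$. Since $E\|X^n\|_s$ is bounded, $y$ is a multiple of $e$. This defines $\beta_R$ and proves (3.2).

Put $\Sigma_n=\sum_{k<n}f(Q^k)$. As in [1, Lemma 3.3], the offset only shifts the trajectory: induction gives $Q^n=X^n-\gamma\Sigma_ne$. Therefore

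$$\Sigma_{n+1}=(1-\gamma)\Sigma_n+f(X^n).$$

The hypotheses on $f$ give $f(X^n)/n\to\gamma\beta_R$, so $\Sigma_n/n\to\beta_R$. □

In case S define $\psi_\gamma(\lambda)=EV_{\bar Q}(s)$. We shall use the following observation, which follows by induction from the monotonicity of $T_{\omega,\lambda}$.

(3.3) *If the parameter $\lambda$ is raised by at least $\epsilon\ge0$ in each of $k$ steps, every component of the resulting iterate falls by at least $\epsilon(1-(1-\gamma)^k)$.*

Thus $\psi_\gamma(\lambda+\epsilon)\le\psi_\gamma(\lambda)-\epsilon$. Also, $\psi_\gamma$ is continuous and $\psi_\gamma(\bar c)\le0\le\psi_\gamma(-\bar c)$. It therefore has a unique zero $\beta_S(\gamma)\in[-\bar c,\bar c]$.

**THEOREM 3.4.** *The iterates (2.2) satisfy $\lambda^n\to\beta_S(\gamma)$ a.s.*

*Proof.* Let $\bar Q^n$ be the stationary sequence for $\lambda=\beta_S$, and put $x_n=V_{\bar Q^n}(s)$. These variables have mean zero, and $\sum b(n)x_n$ converges a.s. by (3.1) and the appendix. The iterate $Q^n$ lies between the iterates with $\lambda$ fixed at $K$ and at $-K$, so $\sup_nE|Q^n|^2<\infty$.

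Fix $\epsilon>0$ and let

$$R_n=\epsilon/\gamma+|Q^n-\bar Q^n|\sum_{k\ge n}L_{n,k}.$$

The two factors in the last term are independent, so $\sup_nER_n^2<\infty$. Since $\sum b(n)^2<\infty$, both $b(n)R_n$ and $b(n)|Q^n|$ tend to zero a.s.

Suppose that $\lambda^k\ge\beta_S+\epsilon$ for $n\le k\le N$. For these $k$, (3.1) and (3.3) give

$$V_{Q^k}(s)\le x_k-\epsilon+\epsilon(1-\gamma)^{k-n}+L_{n,k}|Q^n-\bar Q^n|.$$

The projection does not raise $\lambda$ during this interval. Hence

$$\lambda^N\le\lambda^n-\epsilon\sum_{k=n}^{N-1}b(k)+\sum_{k=n}^{N-1}b(k)x_k+b(n)R_n.$$

Every stay above $\beta_S+\epsilon$ is therefore finite. A stay beginning at a late time $n$ starts at height $\beta_S+\epsilon+o(1)$ and rises by at most $o(1)$. Thus $\limsup\lambda^n\le\beta_S+\epsilon$. The lower bound is symmetric. □

Both $\beta_R$ and $\beta_S$ are continuous on $(0,1)$, by Lemma 3.2 and the slope bound for $\psi_\gamma$. We write $\beta_\bullet$ for either of them. From now on, the steady state in case S is taken at $\lambda=\beta_S(\gamma)$ unless another value is specified.

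**LEMMA 3.5.** *For either algorithm and every stationary policy $v$,*

$$\beta^v-\beta_\bullet(\gamma)=\sum_i\pi_v(i)\,EG_{\bar Q}(i,v(i)).\tag{3.4}$$

*In particular, $\beta_\bullet(\gamma)\le\beta$.*

*Proof.* In case R normalize $\bar Q$ by $V_{\bar Q}(s)=0$. Let $h=EV_{\bar Q}$, so that $h(s)=0$ in both cases. By (3.2) in case R and stationarity in case S,

$$EG_{\bar Q}(i,a)=g(i,a)-\beta_\bullet+\sum_jp(i,a,j)h(j)-h(i).$$

Set $a=v(i)$ and average with respect to $\pi_v$. □

We call $\beta-\beta_\bullet(\gamma)$ the *bias*.

## 4. Monotonicity of the bias.

**4.1. Comparison by thinning.** Let $H_\omega$ be any family of monotone maps with concave components. Take $0<\gamma'<\gamma$ and put $q=\gamma'/\gamma$. Let $B_n$ be independent Bernoulli variables of mean $q$, independent of the samples. From a common deterministic initial value, define

$$X^{n+1}=X^n+\gamma'(H_{\omega^n}X^n-X^n),\qquad \tilde X^{n+1}=\tilde X^n+\gamma B_n(H_{\omega^n}\tilde X^n-\tilde X^n).\tag{4.1}$$

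The second recursion uses the larger stepsize but discards samples at random. Write $E_B$ for expectation over the $B_n$ with all samples held fixed.

**LEMMA 4.1.** *For every $n$, $X^n\ge E_B\tilde X^n$. Also, $\tilde X^n$ has the law of the iterate with stepsize $\gamma$ after an independent $\mathrm{Binomial}(n,q)$ number of steps.*

*Proof.* Since $B_n$ is independent of $\tilde X^n$ given the samples,

$$E_B\tilde X^{n+1}=(1-\gamma')E_B\tilde X^n+\gamma'E_BH_{\omega^n}\tilde X^n.\tag{4.2}$$

By concavity, $E_BH_{\omega^n}\tilde X^n\le H_{\omega^n}E_B\tilde X^n$. Monotonicity and induction give the first claim. Given the $B_n$, the retained samples are independent and have their original law, which gives the second. □

**THEOREM 4.2.** *Both $\beta_R$ and $\beta_S$ are nonincreasing on $(0,1)$.*

*Proof.* For $H_\omega=T_\omega$, Lemma 4.1 and (3.2) yield

$$0\le EX^n-E\tilde X^n=n\gamma'\big(\beta_R(\gamma')-\beta_R(\gamma)\big)e+O(1).\tag{4.3}$$

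For $H_\omega=T_{\omega,\lambda}$, Lemma 4.1 gives $V_{X^n}(s)\ge E_BV_{\tilde X^n}(s)$. Taking expectations and letting $n\to\infty$, we obtain $\psi_{\gamma'}(\lambda)\ge\psi_\gamma(\lambda)$ for every $\lambda$. The zeros are ordered accordingly. □

*Remark.* By dynamic programming, $F_{0,n}0$ is the optimal cost for a controller who knows $\omega^{n-1},\dots,\omega^0$ in advance, but whose chosen action is executed at each step only with probability $\gamma$ and otherwise stays pending. A coin of mean $\gamma'$ is the product of independent coins of means $q$ and $\gamma$. Lemma 4.1 says that revealing the first coins in advance can only help the controller. This is an information relaxation in the sense of [3].

**4.2. Strict monotonicity.** Fix an algorithm and a stepsize $\gamma$. Call a pair $z$ *sure* if $G_{\bar Q}(z)=0$ a.s., that is, if its action is always greedy in the steady state. By (3.4), the bias is zero if and only if some stationary policy uses only sure pairs on its recurrent class.

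Consider (4.1) started from zero, with $H_\omega=T_\omega$ in case R and $H_\omega=T_{\omega,\beta_S(\gamma)}$ in case S. Put $\hat G^n(z)=E_BG_{\tilde X^n}(z)$.

**LEMMA 4.3.** (a) *A pair $z$ fails to be sure if and only if there is an $\alpha>0$ with the following property. For each $R$, some finite word of samples, applied with stepsize $\gamma$, takes every $Q$ with $|Q|\le R$ to a vector $Q'$ with $G_{Q'}(z)\ge\alpha$.*

(b) *If $z$ is not sure, then for each $\epsilon>0$ there is a $\delta>0$ such that $P(\hat G^n(z)\ge\delta)\ge1-\epsilon$ for all large $n$.*

*Proof.* (a) If $P(G_{\bar Q}(z)>2\alpha)>0$, choose a realization in this event for which the convergence in Lemma 3.2 holds. A sufficiently long segment $\omega^m,\dots,\omega^{-1}$ is the required word. Conversely, for large $R$ there is positive probability that $|\bar Q^0|\le R$ and that the corresponding word follows. By stationarity, $z$ is then not sure.

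(b) The means $E|\tilde X^m|$ are bounded by (3.1) and Lemma 4.1. Choose $R$ so that, for each $m$, we have $E_B|\tilde X^m|\le R/2$ with probability at least $1-\epsilon/2$. On this event, $|\tilde X^m|\le R$ with conditional probability at least $1/2$.

Take the word given by (a). Choose $N$ so that $\omega^m,\dots,\omega^{m+N-1}$ contains it as a subsequence with probability at least $1-\epsilon/2$. The coins $B_m,\dots,B_{m+N-1}$ retain exactly that subsequence with probability at least $\min(q,1-q)^N$, independently of the earlier coins. When both events occur,

$$\hat G^{m+N}(z)\ge\tfrac12\alpha\min(q,1-q)^N.\qquad\square$$

**THEOREM 4.4.** *For either algorithm, if $\beta_\bullet(\gamma)<\beta$, then $\beta_\bullet(\gamma')>\beta_\bullet(\gamma)$ for every $\gamma'<\gamma$. Consequently there is a threshold $\gamma_\bullet\in[0,1]$ such that the bias is zero for $\gamma\le\gamma_\bullet$, and is positive and strictly increasing for $\gamma>\gamma_\bullet$.*

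*Proof.* Give rank $0$ to the states that have no sure action. Inductively, give rank $k$ to each unranked state all of whose sure actions lead with positive probability to a state of rank less than $k$.

Every state receives a rank. Otherwise the unranked states would be closed under a choice of sure actions. They would then contain the recurrent class of a policy $v$, and (3.4) would give $\beta^v=\beta_\bullet(\gamma)<\beta$, which is impossible. The ranks are at most $d-1$. Choose a sample $\omega^*$ in which every sure pair leads to a state of lower rank.

Let $D^n=X^n-E_B\tilde X^n\ge0$, and put

$$U^n(i)=V_{X^n}(i)-E_BV_{\tilde X^n}(i)=\min_a\big[D^n(i,a)+\hat G^n(i,a)\big]\ge0.\tag{4.4}$$

By (4.2),

$$D^{n+1}(z)=(1-\gamma')D^n(z)+\gamma'U^n(\xi^n_z),\tag{4.5}$$

except that in case S the last term is omitted when $\xi_z^n=s$.

Consider the event that $\omega^n=\dots=\omega^{n+d-1}=\omega^*$ and that $\hat G^k(z)\ge\delta$ for all $n\le k\le n+d$ and all pairs $z$ that are not sure. By Lemma 4.3(b) and a union bound, we can fix $\delta>0$ so that this event has probability at least $P(\omega^*)^d/2$ for all large $n$.

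In case R, (4.4) and (4.5) show that $m_n=\min D^n$ is nondecreasing. On the event just described,

$$U^k(i)\ge m_n+(\gamma')^j\delta\quad\text{if }\operatorname{rank}(i)\le j\text{ and }n+j\le k\le n+d.\tag{4.6}$$

This follows by induction on $j$. In the minimum in (4.4), an action that is not sure contributes at least $m_n+\delta$. A sure action leads to a lower rank, so by (4.5) it contributes at least $(1-\gamma')m_n+\gamma'(m_n+(\gamma')^{j-1}\delta)$.

Taking $j=d-1$ and applying (4.5) once more gives $m_{n+d}\ge m_n+(\gamma')^d\delta$ on the event. Thus $Em_n$ grows at least linearly, and (4.3) gives $\beta_R(\gamma')>\beta_R(\gamma)$.

In case S, the same induction proves (4.6), with $0$ in place of $m_n$, for $j\le\operatorname{rank}(s)$. Indeed, the transitions it uses lead to ranks below that of $s$, so none leads to $s$. Hence

$$\psi_{\gamma'}(\beta_S(\gamma))=\lim_nEU^n(s)>0,$$

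and $\beta_S(\gamma')>\beta_S(\gamma)$. The last assertion follows from Theorem 4.2 and continuity. □

**COROLLARY 4.5.** *The threshold $\gamma_R$ depends only on the supports of the laws of $(c_z,\xi_z)$. If $\gamma_R>0$, a single stationary policy is optimal for every problem with these supports.*

*Proof.* In case R the criterion in Lemma 4.3(a) involves only the supports, and so does the recurrent class of a policy. Thus a policy that uses only sure pairs on its recurrent class does so for every such problem. For each of them, (3.4) gives $\beta^v=\beta_R(\gamma)\le\beta$. □

Both conclusions are special to RVI in their proof, since in case S the maps depend on the probabilities through $\lambda$. The next example shows that the second conclusion is false for SSP, and that a threshold can lie strictly between $0$ and $1$.

*Example 4.6.* There are three states $s,1,2$. State $s$ leads to $1$ at a random cost $c=\pm1$. At state $1$, action $a$ leads to $s$ at no cost, and action $b$ leads to $2$ at cost $\Delta$. State $2$ leads to $s$ at no cost.

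In case S, $\bar Q(1,a)=-\lambda$ and $\bar Q(1,b)=\Delta-2\lambda$ are constants. One action is therefore sure, and $\beta_S(\gamma)=\beta$ for every $\gamma$ and $\Delta$.

If $\Delta=0$, the optimal action depends on the sign of $Ec$. By Corollary 4.5, RVI Q-learning is then biased at every stepsize.

If $\Delta=1/2$, action $a$ is uniquely optimal. Suppose it is sure in case R. Then $\bar Q^n(2)=\bar Q^n(1,a)$, and the differences $u^n=\bar Q^n(s)-\bar Q^n(1,a)$ and $w^n=\bar Q^n(1,b)-\bar Q^n(1,a)$ satisfy

$$u^{n+1}=(1-2\gamma)u^n+\gamma c^n,\qquad w^{n+1}=(1-\gamma)w^n+\gamma(\tfrac12-u^n).$$

Therefore

$$w^n=\tfrac12-\sum_{j\ge1}\gamma\big[(1-\gamma)^j-(1-2\gamma)^j\big]c^{n-1-j}.$$

Conversely, if this expression is a.s. nonnegative, these formulas define a stationary solution, which is the steady state by (3.1). The coefficients in the series sum to $1/2$. Hence $a$ is sure exactly when all of them are nonnegative, which gives $\gamma_R=2/3$.

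**4.3. Small and diminishing stepsizes.** We first check that both curves start at $\beta$. Let $Q^*$ solve the dynamic programming equation (A.1) with $V_{Q^*}(s)=0$. Choose $\sigma$ so that each variable $c_z+V_{Q^*}(\xi_z)$ takes its values in an interval of length $2\sigma$.

**PROPOSITION 4.7.** *For either algorithm,*

$$0\le\beta-\beta_\bullet(\gamma)\le\sigma\sqrt{\frac{2\gamma\log r}{1-\gamma}}.$$

*Proof.* The variable $M_z=c_z+V_{Q^*}(\xi_z)-\beta-Q^*(z)$ has mean zero. For $\theta>0$ put

$$\delta=\frac{\theta\gamma\sigma^2}{2(1-\gamma)}+\frac{\log r}{\theta}.$$

In case R, $J^n=F_{0,n}Q^*-Q^*-n\gamma\beta e$ satisfies

$$J^{n+1}(z)\ge(1-\gamma)J^n(z)+\gamma M^n_z+\gamma\min_aJ^n(\xi^n_z,a).$$

Let $\phi_n=\max_zE\exp(-\theta J^n(z))$. Apply Hölder's inequality with exponents $1/(1-\gamma)$ and $1/\gamma$, grouping the first two terms together. Since $\omega^n$ is independent of $J^n$, Hoeffding's lemma gives

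$$\phi_{n+1}\le\phi_n^{1-\gamma}\exp\Big(\frac{\theta^2\gamma^2\sigma^2}{2(1-\gamma)}\Big)(r\phi_n)^\gamma=\phi_n\exp(\theta\gamma\delta).$$

By Jensen's inequality, $EJ^n\ge-n\gamma\delta e$. Hence $\beta_R\ge\beta-\delta$ by (3.2).

In case S take $\lambda=\beta-\delta$, start from $Q^*+(\log r/\theta)e$, and let $J^n$ be the $n$th iterate minus $Q^*$. The recursive inequality gains a term $\gamma\delta$, and its last term is omitted when $\xi^n_z=s$. If $\phi_n\le1/r$, the second Hölder factor is at most $1$, so

$$\phi_{n+1}\le r^{-(1-\gamma)}\exp\Big(\frac{\theta^2\gamma^2\sigma^2}{2(1-\gamma)}-\theta\gamma\delta\Big)=\frac1r.$$

Thus $E\exp(-\theta\min_aJ^n(s,a))\le1$ for all $n$. Jensen's inequality gives $\psi_\gamma(\beta-\delta)\ge0$, so $\beta_S\ge\beta-\delta$. In both cases, minimize over $\theta$. □

Lemma 4.1 also covers Watkins's discounted algorithm, for which $(H_\omega Q)(z)=c_z+\alpha V_Q(\xi_z)$ with $0<\alpha<1$. It covers updates of an i.i.d. random set of components as well: include the set in $\omega$, and let $H_\omega$ leave the other components unchanged. In these settings, whenever the expected iterates converge, their limit is nonincreasing in $\gamma$. The same concavity gives a result for diminishing stepsizes.

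**PROPOSITION 4.8.** *Let $Q^{n+1}=Q^n+\gamma(n)(H_{\omega^n}Q^n-Q^n)$, where the $H_\omega$ are monotone with concave components and $1\ge\gamma(0)\ge\gamma(1)\ge\dots>0$ are deterministic. If $Q^0\le H_\omega Q^0$ for every $\omega$, then $E\varphi(Q^n)$ is nondecreasing in $n$ for every nondecreasing concave $\varphi$.*

*Proof.* The operator $P_\gamma\varphi(Q)=E\varphi(Q+\gamma(H_\omega Q-Q))$ preserves this class of functions. For $\gamma'\le\gamma$, concavity gives

$$P_{\gamma'}\varphi-\varphi\ge(\gamma'/\gamma)(P_\gamma\varphi-\varphi).\tag{4.7}$$

We show that $E(P_{\gamma(n)}\varphi-\varphi)(Q^n)\ge0$ for all such $\varphi$. For $n=0$ this follows from the hypothesis on $Q^0$. Applying the assertion for $n$ to $P_{\gamma(n)}\varphi$ gives $E(P_{\gamma(n)}\varphi-\varphi)(Q^{n+1})\ge0$. By (4.7), we may replace $\gamma(n)$ here by $\gamma(n+1)$. □

For example, with nonnegative costs and $Q^0=0$, every expected Q-factor of Watkins's algorithm is nondecreasing in $n$ under any such schedule.

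## 5. The possible bias curves.

We now build problems with prescribed biases. The building block is a state whose contribution is nearly a step function of $\gamma$ for one algorithm and is zero for the other.

**5.1. Construction.** Fix an integer $k\ge2$. Take five states $s,t,s',t',s''$, each with one action, and the transitions

$$s\to t\to s,\qquad s'\to t,\qquad s''\to t'\to s.$$

All costs are zero except the cost $\zeta$ at $t$. It equals $k-1$ with probability $1/k$ and $-1$ otherwise, so $E\zeta=0$.

A *probe* with threshold $\tau\in(0,1)$ is a further state $x$ with one *safe* action $a_0$ and $2^k$ *risky* actions. The safe action costs nothing. Each risky action costs $0$ or $(1-\tau)^{-k}$ with equal probability. There are two types of probe, with the following deterministic transitions.

| Type of probe | Safe action leads to | Risky actions lead to |
|---|---|---|
| R | $s''$ | $s$ |
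| S | $s$ | $s'$ |

For the moment no transition enters a probe, and we take $\lambda=0$ in case S.

**LEMMA 5.1.** *If the type of the probe differs from the case considered, then $G_{\bar Q}(x,a_0)=0$ a.s. If they agree and $\gamma\ne\tau$, then*

$$EG_{\bar Q}(x,a_0)\to I\{\gamma>\tau\}\qquad\text{as }k\to\infty.$$

*Proof.* For a sequence $y$ define $(\Lambda y)_0=0$ and $(\Lambda y)_{n+1}=(1-\gamma)(\Lambda y)_n+\gamma y_n$. Let $V_i$ be the sequence of values $V_{F_{0,n}0}(i)$.

In case R we have $V_t=\Lambda(\zeta+V_s)$, $V_s=V_{s'}=\Lambda V_t$, and $V_{s''}=\Lambda^2V_s$. Therefore

$$V_s-V_{s''}=\Lambda^2\zeta,\qquad V_{s'}-V_s=0.$$

In case S a transition to $s$ is assigned the value zero, while $V_{s''}=0$ and $V_{s'}=\Lambda^2\zeta$.

Let $c_a$ be the cost sequence of a risky action $a$. By these identities, its Q-factor minus that of the safe action is $\Lambda c_a+\Lambda^3\zeta$ if type and case agree, and $\Lambda c_a\ge0$ otherwise. This proves the first claim. When type and case agree, passing to the steady state gives

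$$G_{\bar Q}(x,a_0)=(-W-Z)^+,$$

where $W$ and $Z$ are the stationary versions of $\Lambda^3\zeta$ and $\min_a\Lambda c_a$.

The variable $W+1$ is a weighted average of past values of $\zeta+1\ge0$, with weights $w_j$ that do not depend on $k$. Its first $J$ terms vanish with probability at least $1-J/k$, and the remainder has mean $\sum_{j>J}w_j$. Thus $W\ge-1$, and $W\to-1$ in probability.

For each risky action, count its consecutive zero costs going backward from the present. Let $N$ be the largest of these $2^k$ counts. Then

$$\gamma(1-\gamma)^N(1-\tau)^{-k}\le Z\le(1-\gamma)^N(1-\tau)^{-k}.$$

For $j\ge0$ we have $P(N\ge k+j)\le2^{-j}$ and $P(N<k-j)\le\exp(-2^j)$, so $N-k$ is bounded in probability. Hence, in probability, $Z\to0$ if $\gamma>\tau$ and $Z\to\infty$ if $\gamma<\tau$. Since $0\le(-W-Z)^+\le1$, the expectations converge as claimed. □

**5.2. Approximation.**

**THEOREM 5.2.** *Let $u_R,u_S$ be continuous functions on a compact interval $\mathcal I\subset(0,1)$. The following are equivalent.*

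(i) *Both functions are nonnegative and nondecreasing.*

(ii) *For every $\epsilon>0$ there is a problem satisfying Assumption 2.1 such that, for all $\gamma\in\mathcal I$,*

$$|\beta-\beta_R(\gamma)-u_R(\gamma)|\le\epsilon,\qquad|\beta-\beta_S(\gamma)-u_S(\gamma)|\le\epsilon.$$

*Proof.* Lemma 3.5 and Theorem 4.2 show that (ii) implies (i).

Assume (i). Choose points $\gamma_1<\dots<\gamma_M$ of $\mathcal I$, including its endpoints, so that both functions change by at most $\epsilon/3$ between neighbors. Put $\gamma_0=0$ and $u_R(\gamma_0)=u_S(\gamma_0)=0$. For each $m$ and each type $\bullet$, take one probe $x$ of that type with threshold in $(\gamma_{m-1},\gamma_m)$. Give it the weight

$$\mu_x=u_\bullet(\gamma_m)-u_\bullet(\gamma_{m-1})\ge0.$$

The probes do not affect one another. By Lemma 5.1, we can fix $k$ so large that, in both cases and at every grid point,

$$\Big|\sum_x\mu_xEG_{\bar Q}(x,a_0)-u_\bullet(\gamma_m)\Big|\le\epsilon/3.\tag{5.1}$$

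Now let $s$ lead, at no cost, to each probe $x$ with probability $\eta\mu_x$ and to $t$ otherwise, where $\eta>0$ is small. Assumption 2.1 holds. All mean costs are nonnegative, and they vanish under the policy $v$ that takes the safe actions. Hence $v$ is optimal and $\beta=0$. Only the probes have more than one action, so (3.4) becomes

$$\beta-\beta_\bullet(\gamma)=\eta\,\pi_v(s)\sum_x\mu_xEG_{\bar Q}(x,a_0),\tag{5.2}$$

where $\bar Q$ is now the steady state of the modified problem.

Let $\eta\to0$ with $\gamma=\gamma_m$ fixed. Then $\pi_v(s)\to1/2$. We may use the same sample $\omega^\circ$ for all small $\eta\ge0$, with $s$ leading to $t$. By Lemma 3.2, the expectations in (5.2) are continuous in $(\eta,\lambda)$, and hence bounded for small $\eta$ and $|\lambda|\le\bar c$. Thus (5.2) gives $\beta_S(\gamma_m)\to0$. In both cases, the expectations therefore tend to those in (5.1).

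Finally, multiply all costs by $2/\eta$. This multiplies $\beta$, $\beta_R$, and $\beta_S$ by the same factor. For small $\eta$, both biases are then within $2\epsilon/3$ of their targets at every grid point. By Theorem 4.2 and the choice of the grid, they are within $\epsilon$ throughout $\mathcal I$. □

Choosing targets that cross repeatedly gives the following.

**COROLLARY 5.3.** *Given finitely many distinct stepsizes, designate one of the two algorithms at each. There is a problem for which the designated algorithm has strictly smaller bias at every one of these stepsizes.*

*Proof.* At the $m$th smallest stepsize, prescribe the value $2m$ for the designated algorithm and $2m+1$ for the other. Interpolate linearly and apply Theorem 5.2 with $\epsilon=1/3$. □

## 6. Conclusions.

For synchronous RVI and SSP Q-learning, reducing the stepsize always reduces the bias of the average cost estimate, unless that bias is already zero. Up to approximation, this is the only general law relating the biases at different stepsizes or for the two algorithms. Three questions remain open.

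(i) Our proof needs independent samples and a monotone update. Sampling along a trajectory removes the first property, and the offset in asynchronous RVI Q-learning removes the second. We have not determined what survives in those settings.

(ii) The problems in section 5 use many actions and large, rare costs. It would be useful to describe the possible curves when the size of the problem is fixed.

(iii) We have studied the estimate of the optimal cost. The true cost of the greedy policy is not a concave function of the Q-factors, and its dependence on the stepsize requires a different argument.

## Appendix.

We recall three standard facts.

First, under Assumption 2.1 there is a vector $Q^*$, unique up to an additive constant, such that

$$Q^*(z)=g(z)-\beta+\sum_jp(z,j)V_{Q^*}(j)\tag{A.1}$$

for all $z$; see [11, Chap. 8] and [1, section 2.1].

Second, Hoeffding's lemma states that if $M$ has mean zero and lies in an interval of length $2\sigma$, then $E\exp(\theta M)\le\exp(\theta^2\sigma^2/2)$ for all real $\theta$.

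Third, Theorem 3.4 uses a special case of McLeish's convergence theorem [10]. Let $x_n$ be adapted to a filtration $(\mathcal F_n)_{n\in\mathbb Z}$, and suppose that

$$\|E[x_n\mid\mathcal F_{n-j}]\|_{L^2}\le C\rho^j\qquad\text{for all }n\text{ and }j\ge0,$$

where $\rho<1$. If $\sum b(n)^2<\infty$, then $\sum b(n)x_n$ converges a.s. To see this, write

$$x_n=\sum_{j\ge0}\big(E[x_n\mid\mathcal F_{n-j}]-E[x_n\mid\mathcal F_{n-j-1}]\big).$$

For each $j$, the summands are martingale differences in $n$. Applying Doob's inequality and summing over $j$ gives

$$\Big\|\sup_{N\ge n}\Big|\sum_{k=n}^Nb(k)x_k\Big|\Big\|_{L^2}\le\frac{2C}{1-\rho}\Big(\sum_{k\ge n}b(k)^2\Big)^{1/2}\to0,$$

so the series is a.s. Cauchy. In Theorem 3.4 the hypothesis follows from (3.1) and $Ex_n=0$, with $\mathcal F_n$ generated by the samples $\omega^k$, $k<n$.
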